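# Matching Bounds on the Prior Anisotropy Needed for Grokking in Variational Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Epistemic uncertainty (EU) has been observed to rise, peak and collapse while a transformer groks, and slow modes of the data covariance have been proposed as an explanation. That explanation uses a regression model and an uncertainty measure that depends on the test label. We ask how far it extends to the label-free mutual information measured in experiments. We consider softmax classifiers on arbitrary fixed features, trained on i.i.d. data by the Bures–Wasserstein variational flow from an isotropic Gaussian initialization. Fix the number of classes and a bound on the prior logit scale, and let the initialization be no wider than the prior. We prove that an early fit, a plateau of length $T$ and a small final test loss $\epsilon$ require a Gaussian prior with condition number $\Omega(T\epsilon^{-1}\log(1/\epsilon))$, whatever the data spectrum. An explicit example with a large fixed logit scale matches this bound up to constants. Finally, squaring one weight in the example produces the same behavior under an isotropic prior, which separates linear from nonlinear parameterizations.

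## 1 Introduction

A model *groks* when it generalizes long after fitting its training set (Power et al., 2022). Qchohi & Rossi (2026) found that, in modular-arithmetic in-context learning, this transition comes with a rise, a peak and a collapse of EU. They explain the pattern through Bayesian linear regression with an isotropic prior, where small eigenvalues of the data covariance delay both generalization and the peak.

Their theory and experiments measure different quantities. The experiments use the mutual information between the predicted class and the weights. The theory uses the entropy of the event that a prediction lies close to the true label (their Lemma 4.1). The label-free uncertainty of the regression model is monotone in the cases they analyze (their Lemma D.3). The natural improvement would be a linear *classifier* whose data spectrum produces the pattern in the measured quantity. We determine what such a classifier requires.

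**Contributions.** Our results concern i.i.d. data, a fixed number of classes and the variational flow of that paper. **(1) We rule out the purely spectral account of a complete collapse.** With fixed features, bounded prior logit scale and an isotropic prior, a small final test loss forces small test error and small EU at all times well after the fit. This holds at every initialization scale. **(2) We find the anisotropy that is needed.** For bounded logit scale and initializations no wider than the prior, the condition number must be of order $T\epsilon^{-1}\log(1/\epsilon)$, and this order is attained. **(3) We show that nonlinearity removes the requirement.** One squared weight gives the full pattern under a standard Gaussian prior.

**Related Work.** Linear models trained deterministically can grok, in regression (Levi et al., 2024; Xu et al., 2026) and in classification (Beck et al., 2024; Vedantam et al., 2026). In particular, Xu et al. obtain long delays from random initialization and isotropic weight decay. Theorem 3.1 shows that this recipe fails for variational classifiers with small final loss. Lyu et al. (2024) and Mohamadi et al. (2024) tie grokking to departure from the kernel regime in particular models. Our lower bound allows arbitrary features and data distributions.

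The closest bounds along a training trajectory concern Langevin-type processes. That of Harel et al. (2025) does not vanish at the Bayesian temperature. Maurer et al. (2026) improve it as a process started from the prior mixes. Our bounds need no mixing and allow point-mass initializations.

Our examples adapt the core–nuisance design of Gning & Dohmatob (2026), who study a bilinear core weight under deterministic squared-loss training.

## 2 Fixed-Feature Classifiers and Label-Free Uncertainty

### 2.1 Model and Variational Flow

An example is a pair $(X,y)$ with $X\in\mathbb R^{p\times d}$ and $y\in\{1,\dots,p\}$, where $p\ge2$. Its logits are $f=Xw$. This includes a softmax last layer on frozen features. Write $\pi(f)$ for the softmax and $\ell_y(f)=-\log\pi_y(f)$. For $n$ i.i.d. examples, let $L(w)=\sum_i\ell_{y_i}(X_iw)$.

The prior is $\mathcal N(0,\Lambda^{-1})$. After rescaling weights and time, the extreme eigenvalues of $\Lambda$ are $1$ and $1/\chi$, where $\chi$ is the **condition number**. We write $|w|_A^2=w^\top Aw$. The only assumption on the features is a finite **logit scale** $R\ge1$:
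$$\mathbb E\|X\Lambda^{-1/2}\|_F^2\le R^2 .$$

The variational posterior $q_t=\mathcal N(\mu_t,\Sigma_t)$ follows the Bures–Wasserstein gradient flow of $F(q)=\mathbb E_qL+\mathrm{KL}(q\,\|\,\text{prior})$. With $H_t=\mathbb E_{q_t}\nabla^2L$, this is
$$\dot\mu_t=-\Lambda\mu_t-\mathbb E_{q_t}\nabla L,\qquad \dot\Sigma_t=2I-(\Lambda+H_t)\Sigma_t-\Sigma_t(\Lambda+H_t).\tag{1}$$
The flow exists globally when $\nabla^2L$ is bounded below, and it decreases $F$. For convex $L$ it converges in $W_2$ to the unique Gaussian minimizer $q_\infty$ (Lambert et al., 2022).

We draw $\mu_0\sim\mathcal N(0,s_1^2I)$ independently of the data and set $\Sigma_0=s_2^2I$. Either scale may be zero, and $\Sigma_t\succ0$ for $t>0$ in all cases. Put $s^2=s_1^2+s_2^2$.

### 2.2 Uncertainty and Evaluation

All curves are averaged over the sample and $\mu_0$. For $w\sim q_t$, let $\mathcal E_{\rm emp}(t)$ and $\mathcal E_{\rm gen}(t)$ be the means of $1-\pi_y(f)$ on training and fresh examples. These are the error rates of a sampled prediction. Let $\mathcal L_\infty$ be the upper limit, as $t\to\infty$, of the mean of $\ell_y(f)$ on fresh examples. On fresh inputs, with $\mathbb H$ the Shannon entropy,
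$$\mathrm{EU}(t)=\mathbb E\big[\mathbb H(\mathbb E_{q_t}\pi(f))-\mathbb E_{q_t}\mathbb H(\pi(f))\big].$$
The function $\varphi(x)=x\log(ep/x)$ is increasing and concave on $[0,1]$. Fano's and Jensen's inequalities give
$$\mathbb H(\pi)\le\varphi(1-\pi_y),\qquad \mathrm{EU}(t)\le\varphi(\mathcal E_{\rm gen}(t)).\tag{2}$$

**Definition 2.1 (Signature).** Let $0<\delta,\epsilon\le1/2$. A model has the $(\delta,T,\epsilon)$-signature if, for some $0<t_0\le\delta T$:

- **(S1) Early fit.** $\mathcal E_{\rm emp}(t)\le\delta$ for all $t\ge t_0$.
- **(S2) Plateau.** $\mathcal E_{\rm gen}(t)\ge1-1/p-\delta$ for all $t\le T$.
- **(S3) Rise.** $\mathrm{EU}\le\delta$ on $[0,t_0]$, and $\mathrm{EU}\ge\log p-\delta$ on $[T/2,T]$.
- **(S4) Generalization.** $\mathcal L_\infty\le\epsilon$.

Since $1-\pi_y\le\ell_y$, (S4) implies the collapse $\limsup_t\mathrm{EU}(t)\le\varphi(\epsilon)$. Below, constants depend only on their subscripts.

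## 3 From Final Generalization to a Bound on the Delay

The lower bound has three steps. A posterior with small test loss differs little from the prior. The trained flow therefore stays close to a flow that sees no data. Finally, weights close to a data-independent Gaussian cannot overfit. Appendix A contains the proofs.

**The converged posterior.** Write $q_\infty=\mathcal N(m,\Sigma)$ and $H=\mathbb E_{q_\infty}\nabla^2L$. The trace $\operatorname{Tr}(H\Sigma)$ measures how many directions the data constrain.

**Lemma 3.1 (Small loss limits the posterior update).** *If $\mathcal L_\infty\le\epsilon\le1/2$, then $\mathbb E\,\mathbb E_{q_\infty}L\le n\epsilon$ and*
$$\mathbb E\operatorname{Tr}(H\Sigma)+\mathbb E|m|_\Lambda^2\le C_p\,n\epsilon\log(R/\epsilon).$$

*Remark 3.1.* Classification departs from regression here. Nearly noiseless real labels can constrain a number of directions proportional to $n$ while the squared test risk tends to zero.

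**Distance from a Gaussian.** The last step uses a localized form of the growth-function argument of Vapnik & Chervonenkis (1971).

**Lemma 3.2 (Generalization near a Gaussian).** *Let $g\sim\mathcal N(0,C)$, with $C\succ0$, be independent of the sample. Let $w$ depend on the sample, on $g$ and on auxiliary randomness. Its mean errors satisfy*
$$\mathcal E_{\rm gen}\le2\mathcal E_{\rm emp}+6\Big(\frac{p^2\,\mathbb E|w-g|_{C^{-1}}^2}{n}\Big)^{1/3}.$$

**Bounds along the trajectory.** A coupling of the trained and untrained flows joins the two lemmas.

**Theorem 3.1 (Isotropic priors).** *Let $\chi=1$ and let $s$ be arbitrary. Assume (S1) for some $t_0>0$, and (S4). For every $t\ge t_0$,*
$$\mathcal E_{\rm gen}(t)\le C_p\Big(\epsilon\log\frac R\epsilon+\delta\log\frac1\delta+\sqrt{t_0/t}\Big)^{1/3}.$$

Suppose $\delta$ and $\epsilon\log(R/\epsilon)$ are small. Then the test error is small from a constant multiple of $t_0$ onward, and by (2) so is EU. The dimension, sample size and initialization scale do not enter, and the data spectrum enters only through $\log R$.

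**Theorem 3.2 (General priors).** *Let $s\le1$. Assume (S1) for some $t_0>0$, and (S4). For every $T\ge2t_0$,*
$$\frac2T\int_{T/2}^T\mathcal E_{\rm gen}(t)\,dt\le C_p\Big(\min\{\omega_1,\omega_2\}+\delta\log\frac1\delta+\frac{t_0}T\Big)^{1/3},$$
*where*
$$\omega_1=\chi\epsilon\log\frac R\epsilon,\qquad \omega_2=C_{p,R}\bigg[\epsilon^{1/4}+\Big(\frac{\chi\epsilon}{(1+T)\log(1/\epsilon)}\Big)^{1/3}\bigg].$$

**Corollary 3.1 (Lower bound).** *There is $\delta_p>0$ with the following property. If a fixed-feature model with $s\le1$ has the $(\delta,T,\epsilon)$-signature for some $\delta\le\delta_p$, then $\chi\ge c_p/(\epsilon\log(R/\epsilon))$. If also $\epsilon\le c_{p,R}$, then*
$$\chi\ \ge\ c_{p,R}\,(1+T)\,\frac{\log(1/\epsilon)}{\epsilon}.\tag{3}$$
*Only one of (S2) and (S3) is needed.*

## 4 A Tractable Model Attaining the Bound

**Problem setup.** Draw $y$ uniformly from $\{1,\dots,p\}$ and, independently, an identifier $J$ uniformly from $\{1,\dots,M\}$. The input carries a core feature $e_y$ and the identifier. The weights are a scalar $w_\star$ and blocks $w_1,\dots,w_M\in\mathbb R^p$. The logits are
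$$f=\beta\big(\psi(w_\star)e_y+w_J\big).$$
The prior has independent coordinates, with variance $\chi$ for $w_\star$ and $1$ for the rest. We initialize with $s_1=1$ and $s_2=0$, and run (1) for two choices:
$$\text{linear: }\ \psi(x)=x\sqrt{\alpha/n},\qquad\qquad \text{quadratic: }\ \psi(x)=\alpha x^2/n.$$

**Theorem 4.1 (The signature is attained).** *For every $p\ge2$ and $0<\delta\le1/2$ there are $\beta,T_0,C$ with the following property. Given $T\ge T_0$ and $0<\epsilon\le1/2$, each model below has the $(\delta,T,\epsilon)$-signature for a suitable $\alpha$, all sufficiently large $n$, and all $M$ sufficiently large given $n$:*

1. *the linear model with $\chi=CT\epsilon^{-1}\log(1/\epsilon)$, which has fixed features and logit scale $R=\beta\sqrt{p+1}$;*
2. *the quadratic model with $\chi=1$.*

Appendix B gives the proof. Blocks seen in training memorize their labels early. Unseen blocks then forget their initialization and spread to the prior, which raises EU to nearly $\log p$. The core weight grows last, which removes both the test error and the uncertainty.

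Fix $p$, $\delta\le\delta_p$ and a sufficiently large $R$. For large $T$ and small $\epsilon$, part 1 and (3) show that the least condition number at which a fixed-feature model with $s\le1$ has the signature is
$$\Theta\big(T\,\epsilon^{-1}\log(1/\epsilon)\big).$$
Part 2 shows that linearity in the weights is essential to this threshold.

## 5 Conclusion and Limitations

A linear classifier can reproduce grokking with a complete rise and collapse of label-free uncertainty. Under our assumptions it needs an ill-conditioned prior, and slow data modes cannot substitute for one. A single nonlinear weight can.

**Limitations.** Our constants are not optimized, and the bounds do not exclude the partial collapse measured in transformers. We do not cover preconditioned optimizers, tempered objectives or the crossed task–input design of the in-context benchmark. For $\chi>1$ we control time averages, so brief spikes are not excluded. Whether the factor $\log R$ can be removed is open.

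## A Proofs of the Lower Bounds

Throughout, $Z$ is an independent standard Gaussian vector. Define the perceptron loss
$$\mathcal P(w)=\sum_i\big[\max_k(X_iw)_k-(X_iw)_{y_i}\big].$$
It is convex and positively homogeneous, and $0\le\mathcal P\le L$. Since $\nabla\ell_y=\pi-e_y$ and $\langle\nabla\ell_y(f),f\rangle=\ell_y(f)-\mathbb H(\pi(f))$,
$$\langle\nabla L(w),u\rangle\le\mathcal P(u),\qquad -\langle\nabla L(w),w\rangle\le\sum_i\mathbb H(\pi(X_iw)).\tag{4}$$
Let $G_t(w)=\mathbb E_{q_t}\nabla L+H_t(w-\mu_t)$. If $(w,z)$ is jointly Gaussian and $w\sim q_t$, integration by parts gives
$$\mathbb E\langle G_t(w),z\rangle=\mathbb E\langle\nabla L(w),z\rangle.\tag{5}$$

### A.1 The converged posterior

*Proof of Lemma 3.1.* By Fatou's lemma, the mean test loss of $q_\infty$ is at most $\epsilon$. Let $q'$ be the minimizer for an independent sample, and take expectations in $F(q_\infty)\le F(q')$. The two KL terms have equal means, which are finite because $\mathbb EF(\text{prior})<\infty$. Hence $\mathbb E\,\mathbb E_{q_\infty}L\le n\epsilon$.

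Stationarity gives $\Lambda m=-\mathbb E_{q_\infty}\nabla L$ and $\Sigma^{-1}=\Lambda+H$. Under $q_\infty$, the logits of one training example are $\bar f+SZ$, where $S=(X\Sigma X^\top)^{1/2}$ and $\|S\|\le\|X\Lambda^{-1/2}\|_F$. Integrating by parts twice, its contribution to $\operatorname{Tr}(H\Sigma)$ is
$$k=\mathbb E_Z\big[\ell_y(\bar f+SZ)(|Z|^2-p)\big].$$
Let $\bar\ell=\mathbb E_Z\ell_y(\bar f+SZ)$. The loss is convex and $\sqrt2$-Lipschitz, so $\ell_y(\bar f+SZ)\le\bar\ell+\sqrt2\|S\||Z|$. Splitting at $|Z|^2=\tau$ gives
$$k\le\tau\bar\ell+\sqrt2\|S\|\,\mathbb E\big[|Z|^3;|Z|^2>\tau\big]\le\tau\bar\ell+C_p\|S\|e^{-\tau/4}.$$
Take $\tau=4\log(R/\epsilon)$, sum over examples and average. This bounds $\mathbb E\operatorname{Tr}(H\Sigma)$.

Finally,
$$|m|_\Lambda^2=\operatorname{Tr}(H\Sigma)-\mathbb E_{q_\infty}\langle\nabla L(w),w\rangle.$$
By (4) and (2), $\mathbb E|m|_\Lambda^2\le\mathbb E\operatorname{Tr}(H\Sigma)+n\varphi(\epsilon)$. □

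### A.2 Counting sign patterns

We use Pajor's (1985) lemma: a family of binary patterns has at most as many members as there are coordinate sets that it shatters. The resulting Gaussian count is in the spirit of Klivans & Swartz (2011).

*Proof of Lemma 3.2.* Change coordinates so that $C=I$. Add an independent ghost sample of size $n$. Attach to each example an independent vector $\gamma$ of i.i.d. standard Gumbel variables. The prediction $\arg\max(Xw+\gamma)$ errs with probability $1-\pi_y(Xw)$. All $2n$ errors are determined by which of $N=2n(p-1)$ affine forms $z_j(w)$ are positive. Let $d_\sigma$ be the distance from $g$ to the set of weights with pattern $\sigma$.

Suppose a closed ball shatters a set $A$ of forms. Then the ball meets their common zero set $E_A$. Otherwise separation gives coefficients with $\sum_{j\in A}b_jz_j>0$ on the ball, and this excludes the pattern that is positive exactly where $b_j<0$.

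The gradients of these forms are also independent. A dependence, with some $b_j>0$ after a change of sign, would give $\sum b_jz_j\equiv0$. This excludes the pattern that is positive exactly where $b_j>0$.

Apply Pajor's lemma to the ball of radius $r$ about $g$, and integrate against $\lambda re^{-\lambda r^2/2}dr$ for $\lambda>0$:
$$\sum_\sigma e^{-\lambda d_\sigma^2/2}\le\sum_{A\text{ independent}}e^{-\lambda\operatorname{dist}(g,E_A)^2/2}.$$
Since $E_A$ has codimension $|A|$, its term has Gaussian mean at most $(1+\lambda)^{-|A|/2}$. The sum therefore has mean at most $e^{N/\sqrt\lambda}$.

Let $a_\sigma$ and $a'_\sigma$ count training and ghost errors. Swap each training example with its ghost independently with probability $1/2$. This preserves the law of the data and the distances $d_\sigma$. For a fixed pattern, $e^{0.4(a'_\sigma-2a_\sigma)}$ has mean at most $1$ over the swaps, because $e^{0.4}+e^{-0.8}<2$. Thus
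$$\mathbb E\exp\max_\sigma\big[0.4(a'_\sigma-2a_\sigma)-\lambda d_\sigma^2/2\big]\le e^{N/\sqrt\lambda}.$$
Put $D=\mathbb E|w-g|^2$. Jensen's inequality gives
$$0.4\,n(\mathcal E_{\rm gen}-2\mathcal E_{\rm emp})\le\lambda D/2+N/\sqrt\lambda.$$
The infimum over $\lambda$ is $\frac32N^{2/3}D^{1/3}$, which proves the claim. □

### A.3 Reference pairs

A *reference pair* is a vector $v$ and a subspace $V$, both functions of the sample. Let $P$ be the orthogonal projection onto $V$, let $Q=I-P$, and let $\Gamma$ be the pseudoinverse of $Q\Lambda Q$. Then
$$x^\top\Gamma x=\sup_{z\in V^\perp}\big(2\langle x,z\rangle-|z|_\Lambda^2\big),\tag{6}$$
so $\Gamma\preceq\Lambda^{-1}$. Put $r=\mathbb E\dim V$ and $\Pi=\mathbb E\mathcal P(v+\Gamma^{1/2}Z)$.

**Lemma A.1 (Two reference pairs).** *Assume $\mathcal L_\infty\le\epsilon\le1/2$.*

*(a) Some pair satisfies $\mathbb E|v|_\Lambda^2+r+\Pi\le C_pn\epsilon\log(R/\epsilon)$.*

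*(b) For $\theta>0$, the pair $v=\theta m$, $V=\{0\}$ satisfies*
$$\frac\Pi n\le\frac{R^2}{\theta\log(1/\epsilon)}+2R\epsilon^{1/4}+\theta\epsilon.$$

*Proof.* (a) Let $V^\perp$ be spanned by the generalized eigenvectors $Hz=\nu\Lambda z$ with $\nu\le1$. Then
$$\dim V\le2\sum_\nu\frac{\nu}{1+\nu}=2\operatorname{Tr}(H\Sigma).$$
On $V^\perp$, the quadratic form $\Lambda+H$ is at most $2\Lambda$. Comparing (6) with the same variational formula for $\Sigma$ gives $\Gamma\preceq2\Sigma$. Take $v=\sqrt2m$. Convexity and homogeneity give $\Pi\le\sqrt2\,\mathbb E\,\mathbb E_{q_\infty}\mathcal P\le\sqrt2n\epsilon$. Now apply Lemma 3.1.

(b) For one training example, let
$$z=\min_{k\ne y}\big[(Xm)_y-(Xm)_k\big],\qquad N=\sqrt2\,|X\Lambda^{-1/2}Z|.$$
Its perceptron loss is at most $(N-\theta z)_+$, and $\mathbb EN^2\le2R^2$. Also $\ell_y(Xm)\ge\log(1+e^{-z})$, while $\mathbb E\ell_y(Xm)\le\epsilon$ by Jensen's inequality and Lemma 3.1.

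Set $z_0=\frac12\log(1/\epsilon)$. Markov's inequality gives $\Pr(z<z_0)\le2\sqrt\epsilon$. On this event, bound the perceptron loss by $N+\theta\ell_y(Xm)$ and use Cauchy–Schwarz. Off it, use $(N-\theta z_0)_+\le N^2/(4\theta z_0)$. □

### A.4 Coupling the trained and untrained flows

We use a synchronous coupling. Put $w_0=g_0=\mu_0+s_2Z$ and $\xi_0=Qg_0$. With one Brownian motion $B$, solve
$$\begin{aligned}dw&=-(\Lambda w+G_t(w))\,dt+\sqrt2\,dB,\\ dg&=-\Lambda g\,dt+\sqrt2\,dB,\\ d\xi&=-Q\Lambda\xi\,dt+\sqrt2\,Q\,dB.\end{aligned}$$
Given the sample and $\mu_0$, these processes are jointly Gaussian, and $w_t\sim q_t$ by (1). Define
$$c_t(\lambda)=s^2e^{-2\lambda t}+\frac{1-e^{-2\lambda t}}\lambda,\qquad \rho_t^2=c_t(1).$$
Unconditionally, $g_t\sim\mathcal N(0,C_t)$ with $C_t=c_t(\Lambda)$, independently of the sample.

Given only the sample, $\xi_t$ is a centered Gaussian on $V^\perp$ with covariance $c_t(Q\Lambda Q|_{V^\perp})$. Note that $\lambda c_t(\lambda)=1-(1-\lambda s^2)e^{-2\lambda t}$. If $\chi=1$ or $s\le1$, it follows that
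$$\operatorname{Cov}(\xi_t\mid\text{sample})\preceq\rho_t^2\,\Gamma.\tag{7}$$

Let $h(t)$ be the mean of $\mathbb H(\pi(X_iw_t))$ over training examples. Then $h\le\log p$, and $h(t)\le\varphi(\delta)$ for $t\ge t_0$.

For a deterministic $a_t\ge\rho_t$, set
$$u_t=a_tv+\xi_t,\qquad\Delta_t=w_t-u_t,\qquad D(t)=\mathbb E|\Delta_t|^2.$$
By (7) and Jensen's inequality, $\mathbb E\mathcal P(u_t)\le a_t\Pi$. The difference solves
$$d\Delta=-\big(\Lambda\Delta+G_t(w)+\dot av+a\Lambda v+P\Lambda\xi\big)dt+\sqrt2\,P\,dB.$$
Apply Itô's formula, then (5) conditionally on the sample and $\mu_0$, and then (4):
$$\tfrac12\dot D\le-\mathbb E|\Delta|_\Lambda^2-\mathbb E\langle\Delta,\dot av+a\Lambda v+P\Lambda\xi\rangle+r+nh+a\Pi.\tag{8}$$
All terms are integrable because $|\nabla L|\le\sqrt2\sum_i\|X_i\|$.

### A.5 Isotropic priors

*Proof of Theorem 3.1.* Take $a_t=\rho_t$. Here $\xi=Qg$, $P\Lambda\xi=0$ and $\dot\rho+\rho=1/\rho$. Put $\widetilde D=D/\rho^2$ and $K=\mathbb E|v|^2+2r$. Then $\rho^2\dot{\widetilde D}=\dot D+2D-2\widetilde D$, so (8) and Young's inequality give
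$$\rho^2\dot{\widetilde D}\le-\widetilde D+K+2nh+2\rho\Pi.$$
The integrating factor $\zeta_t=e^t\rho_t=(s^2+e^{2t}-1)^{1/2}$ satisfies $\dot\zeta=\zeta/\rho^2$. Hence
$$\frac d{dt}(\zeta\widetilde D)\le\dot\zeta\,(K+2nh)+2e^t\Pi.$$
If $s>0$, then $\widetilde D(0)\le K$. If $s=0$, then $D(t)=O(t)$, so $\zeta\widetilde D\to0$ as $t\to0$. Moreover $e^t-1\le\zeta_t$, and for $t\ge t_0$,
$$\frac{\zeta_{t_0}-\zeta_0}{\zeta_t}\le\Big(\frac{e^{2t_0}-1}{e^{2t}-1}\Big)^{1/2}\le\sqrt{t_0/t}.$$
Integrating, we obtain
$$\widetilde D(t)\le K+2\Pi+2n\big(\varphi(\delta)+\sqrt{t_0/t}\,\log p\big).$$
Also $\mathbb E|u_t-g_t|^2\le\rho_t^2K$. Therefore $\mathbb E|w_t-g_t|^2_{C_t^{-1}}\le2\widetilde D(t)+2K$. Lemmas A.1(a) and 3.2 finish the proof. □

### A.6 General priors

*Proof of Theorem 3.2.* Since $s\le1$, $\rho_t$ is nondecreasing and at most $1$. On $[0,T]$ take the constant $a=\rho_T$. By (7) and $\Gamma\preceq\Lambda^{-1}$, we have $\mathbb E|P\Lambda\xi|^2_{\Lambda^{-1}}\le\chi r$. Use $|\langle\Delta,z\rangle|\le\frac14|\Delta|_\Lambda^2+|z|^2_{\Lambda^{-1}}$ twice in (8):
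$$\dot D+\mathbb E|\Delta|_\Lambda^2\le2\mathbb E|v|_\Lambda^2+4\chi r+2nh+2\Pi.$$
Let $\bar h=\varphi(\delta)+(t_0/T)\log p$. Both $\sup_{t\le T}D(t)$ and $\int_0^T\mathbb E|\Delta|_\Lambda^2\,dt$ are at most
$$K=\rho_T^2\,\mathbb E|v|^2+s^2r+T\big(2\mathbb E|v|_\Lambda^2+4\chi r+2n\bar h+2\Pi\big).$$
The same bounds hold for $g-u$, which solves the same equation without $G_t$. They therefore hold for $w-g$ with $4K$.

The function $c_t(\lambda)$ solves $\dot c=2-2\lambda c$. The function $(s^2+2t)/(1+\lambda(s^2+2t))$ is a subsolution that starts no higher. Thus $C_t^{-1}\preceq\Lambda+(s^2+2t)^{-1}I$, and
$$\frac2T\int_{T/2}^T\mathbb E|w_t-g_t|^2_{C_t^{-1}}\,dt\le4K\min\Big\{1,\frac2T\Big\}+\frac{4K}{s^2+T}\le\frac{16K}{s^2+T}.$$
Since $\rho_T^2\le\min\{1,s^2+2T\}$, we have $\rho_T^2/(s^2+T)\le3/(1+T)$. Also $|v|^2\le\chi|v|_\Lambda^2$. The last display is therefore at most an absolute constant times
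$$\Big(1+\frac\chi{1+T}\Big)\mathbb E|v|_\Lambda^2+\chi r+\Pi+n\bar h.\tag{9}$$

For the pair in Lemma A.1(a), the first three terms total at most $C_pn\omega_1$. For the pair in Lemma A.1(b), take
$$\kappa=\Big(1+\frac\chi{1+T}\Big)\frac{\epsilon}{\log(1/\epsilon)},\qquad\theta=\frac{\kappa^{-1/3}}{\log(1/\epsilon)}.$$
Then $\theta\epsilon\le(\epsilon/\log(1/\epsilon))^{2/3}$. By Lemma 3.1, the first three terms total at most $C_{p,R}\,n(\kappa^{1/3}+\epsilon^{1/4})$, which is at most $n\omega_2$ for a suitable constant in $\omega_2$. Apply Lemma 3.2 at each time, and Jensen's inequality to the time average. □

*Proof of Corollary 3.1.* Either (S2), or (S3) together with (2), bounds $\mathcal E_{\rm gen}$ below on $[T/2,T]$ by a constant depending only on $p$. Since $t_0/T\le\delta\le\delta_p$, Theorem 3.2 forces $\min\{\omega_1,\omega_2\}\ge c_p$ once $\delta_p$ is small enough. Solving for $\chi$ gives both bounds. □

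## B Proof of Theorem 4.1

We choose $t_0$ and $T_0$ first, then $\beta$, then $\alpha$ and $\chi$, then $n$, and finally $M$.

Until B.5, condition on the training labels and on all training and test identifiers being distinct. Blocks absent from training evolve independently of the other weights. We write $q_t$ and $F$ for the remaining $1+np$ coordinates. Set $\Phi(w)=\frac12|w|_\Lambda^2+L(w)$, and let $\varepsilon_i=1-\pi_{y_i}$ be the error probability on example $i$. Then
$$\partial_\star L=-\beta\psi'(w_\star)\sum_i\varepsilon_i.$$
In the linear model $L$ is convex. In the quadratic model, convexity of $\ell_y$ gives
$$L(u)\ge L(w)+\langle\nabla L(w),u-w\rangle-\alpha\beta(u_\star-w_\star)^2.\tag{10}$$

### B.1 The core weight stays small

By (1) and (5), $\frac d{dt}\mathbb Ew_\star^2=2-2\mathbb E[w_\star\partial_\star\Phi]$.

In the linear model, $|\partial_\star L|\le\beta\sqrt{\alpha n}$. Comparison gives $(\mathbb Ew_\star^2)^{1/2}\le\sqrt{1+2t}+\beta t\sqrt{\alpha n}$.

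In the quadratic model, $|w_\star\partial_\star L|\le2\alpha\beta w_\star^2$. This gives $\mathbb Ew_\star^2\le(1+2t)e^{4\alpha\beta t}$.

Hence, as $n\to\infty$,
$$\sup_{t\le T}\beta\,\mathbb E|\psi(w_\star)|\le\begin{cases}\alpha\beta^2T+o(1)&\text{(linear)},\\ o(1)&\text{(quadratic)}.\end{cases}\tag{11}$$

### B.2 Plateau and rise of uncertainty

The test block is $w_J=e^{-t}\mu_{0,J}+\sqrt{1-e^{-2t}}\,Z$. Averaged over $\mu_0$, it is standard Gaussian at every time. The one-hot predictor $\arg\max w_J$ has error $1-1/p$, and its EU is
$$U(t)=\mathbb H(\arg\max w_J\mid\mu_{0,J}).$$
Dominated convergence gives $U(0+)=0$ and $U(\infty)=\log p$. Choose $T_0$ so that $U\ge\log p-\delta/2$ on $[T_0/2,\infty)$. Choose $0<t_0\le\min\{1,\delta T_0\}$ so that $U\le\delta/2$ on $[0,t_0]$.

Error and EU are uniformly continuous in the $L^1$ distance between random prediction vectors, because entropy is uniformly continuous on the simplex. As $\beta\to\infty$, $\pi(\beta w_J)$ tends to the one-hot predictor in $L^1$, uniformly in $t$. Softmax is also Lipschitz.

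Thus there is $\eta=\eta_{p,\delta}\in(0,1)$ such that (S2) and (S3) hold whenever $\beta$ is large and (11) is at most $2\eta$. In the linear model, set $\alpha=\eta/(\beta^2T)$. In the quadratic model, any fixed $\alpha$ works.

### B.3 Early fit

We use the evolution variational inequality (Ambrosio et al., 2008), derived here to allow for (10). Let $\nu$ be a nondegenerate Gaussian. Let $u(w)$ be the optimal affine map from $q_t$ to $\nu$, with linear part $S\succ0$. The flow is transported by the field $-\Lambda w-G_t(w)+\Sigma_t^{-1}(w-\mu_t)$. By (5), the upper right derivative satisfies
$$\tfrac12\tfrac{d^+}{dt}W_2^2(q_t,\nu)\le\mathbb E\langle\nabla\Phi(w),u-w\rangle+\operatorname{Tr}(I-S).$$
Since $\operatorname{Tr}(I-S)\le-\log\det S$, we obtain
$$\tfrac12\tfrac{d^+}{dt}W_2^2(q_t,\nu)\le F(\nu)-F(q_t)+\alpha\beta\,\mathbb E(u_\star-w_\star)^2,\tag{12}$$
where the last term is absent in the linear model.

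Take $\beta\ge e$ and $\sigma=1/\log\beta$. Under $\nu$, let $w_\star\sim\mathcal N(0,1)$ and $w_{J_i}\sim\mathcal N(e_{y_i},\sigma^2I)$, independently. Each block contributes at most $p\log\log\beta+\frac12$ to the KL divergence, and $w_\star$ contributes at most $\frac12\log\chi$. Each example has mean loss at most
$$\log p+p\beta e^{-1/(4\sigma^2)}+o(1)\le C_p.$$
Also $\mathbb EW_2^2(q_0,\nu)\le C_pn$. By B.1, the mean of the last term of (12) is bounded on $[0,1]$ independently of $n$.

Integrate (12) over $(0,t_0]$ and use that $F$ decreases. For large $n$ and all $t\ge t_0$,
$$\mathbb EF(q_t)\le nK,\qquad K=p\log\log\beta+C_p/t_0.\tag{13}$$

Let $z_i$ be the correct logit of example $i$ minus its largest other logit. Under the prior, given $w_\star$, the events $\{|z_i|\le\sqrt\beta\}$ are independent. Each has probability at most $\beta^{-1/2}$, because the correct logit contains an independent Gaussian of standard deviation $\beta$. Their number $N$ therefore satisfies $\mathbb E_{\rm prior}\,\beta^{N/2}\le2^n$.

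The inequality $\mathbb E_qY\le\mathrm{KL}(q\|\text{prior})+\log\mathbb E_{\rm prior}e^Y$ and (13) give $\mathbb EN/n\le2(K+\log2)/\log\beta$. Pointwise,
$$\varepsilon_i\le\mathbf 1\{|z_i|\le\sqrt\beta\}+pe^{-\sqrt\beta}+\ell_{y_i}/\sqrt\beta.$$
For $t\ge t_0$, it follows that
$$\mathcal E_{\rm emp}(t)\le\frac{2(K+\log2)}{\log\beta}+pe^{-\sqrt\beta}+\frac K{\sqrt\beta}.$$
This tends to zero as $\beta\to\infty$. So (S1) holds for a $\beta$ depending only on $p$ and $\delta$.

### B.4 Generalization and collapse

The sublevel sets of $F$ are compact among nondegenerate Gaussians. By LaSalle's principle, every limit point of the gradient flow is stationary. Such a point $q$ satisfies
$$\mathbb E_q\nabla\Phi=0,\qquad\mathbb E_q[\nabla\Phi(w)\,w^\top]=I.$$
In this subsection, constants depend on $p$ and $\beta$.

For a training block, the second identity gives $\mathbb E_q|w_j|^2\le p+\sqrt2\beta\,\mathbb E_q|w_j|$. Hence $\mathbb E_q|w_j|^2\le2p+2\beta^2$. Comparing the correct class with any one other class gives
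$$\varepsilon_i\ge\tfrac12\exp\big(-\beta|\psi|-\sqrt2\beta|w_{J_i}|\big).\tag{14}$$
Since $\ell_y(f)\le\sum_{k\ne y}e^{f_k-f_y}$, the limiting test loss at $q$ is at most
$$(p-1)\,e^{\beta^2}\,\mathbb E_qe^{-\beta\psi}.\tag{15}$$
Write $b=\mathbb E_q\psi$.

*Linear model.* Stationarity of the mean gives $b=\alpha\chi\beta\,n^{-1}\sum_i\mathbb E_q\varepsilon_i>0$. For large $n$, $\operatorname{Var}_q\psi\le\alpha\chi/n\le1$. Jensen's inequality in (14) yields $be^{\beta b}\ge c\,\alpha\chi$.

Suppose $\alpha\chi\ge e$. Treating separately the cases $\beta b\ge\log(\alpha\chi)$ and $\beta b<\log(\alpha\chi)$, we find that (15) is at most
$$Ce^{-\beta b}\le C'\,\frac{\log(\alpha\chi)}{\alpha\chi}.$$
This is at most $\epsilon/2$ when $\alpha\chi$ is a large constant times $\epsilon^{-1}\log(1/\epsilon)$. Since $\alpha=\eta/(\beta^2T)$, this is the stated value of $\chi$. Also $\|X\Lambda^{-1/2}\|_F^2=\beta^2(p+\alpha\chi/n)\le\beta^2(p+1)$.

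*Quadratic model.* Here $b>0$, and stationarity gives
$$\frac{nb}\alpha=\mathbb E_qw_\star^2=1+2\beta\sum_i\mathbb E_q[\psi\,\varepsilon_i].$$
Since $w_\star$ is Gaussian, $\mathbb E_q\psi^2\le3b^2$, and so $\mathbb E_q[\psi|w_{J_i}|]\le Cb$. Apply Jensen's inequality to (14) under the probability measure $(\psi/b)\,q$. This gives $\mathbb E_q[\psi\varepsilon_i]\ge c\,be^{-3\beta b}$, and hence $e^{3\beta b}\ge c'\alpha$.

For a Gaussian $Y$ with mean $x$ and variance $v$,
$$\mathbb Ee^{-Y^2}=(1+2v)^{-1/2}e^{-x^2/(1+2v)}\le(1+2\mathbb EY^2)^{-1/2}.$$
So (15) is at most $C(1+2\beta b)^{-1/2}$. For large $\alpha$ this is at most $\epsilon/2$, uniformly over $n$ and over all stationary points.

### B.5 Averaging and repeated identifiers

Inequality (12), with $\nu$ standard Gaussian, holds for every pattern of labels and repeated identifiers. It gives $\mathbb EF(q_1)<\infty$. For $t\ge1$, the second moments of $q_t$ are bounded by a constant times $1+F(q_1)$. Therefore the supremum over $t\ge1$ of the test loss is integrable, with a bound independent of $M$.

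Reverse Fatou now turns B.4 into the bound $\epsilon/2$ on the limiting mean test loss, given distinct identifiers. For fixed $n$ there are finitely many other patterns, of total probability at most $(n+1)^2/M$. Their contribution to $\mathcal L_\infty$ vanishes as $M\to\infty$. So does their contribution to the errors and to EU, uniformly in $t$.

Carry out B.2 and B.3 with $\delta/2$ in place of $\delta$, and take $M$ large. Then (S1)–(S4) all hold. □
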